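# Computing the Graphlet Spectrum by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier approach to the graphlet spectrum has two drawbacks: for graphlets of $k$ vertices in a graph of $n$ vertices it writes down about $n^k$ coefficients, and its worst-case bound is the same however simple the graphlets are. In this paper we compute the spectrum from subgraph counts instead. For a fixed library of graphlets with $k\ge3$ vertices, we obtain the exact spectrum in $O(n^e)$ operations with $e<k$, and for every $k$ any $e>\lceil 6k/7\rceil$ suffices. The best previous bound was $O(n^k)$. We also give a randomized algorithm that approximates the spectral matrices to any fixed relative error in $O(n^{3k/4+1})$ operations. For simple unlabeled graphs we prove that this approximation problem, with the constant indicator added to the library, has the same exponent as counting the graphlet, apart from an additive cost of $O(n^2)$.

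## 1. Introduction

Kondor, Shervashidze and Borgwardt (2009) introduced the graphlet spectrum, a system of graph invariants that records how small subgraphs are placed relative to one another. Their main algorithmic result (their Proposition 4) computes the underlying Fourier transform on the symmetric group in $O(n^{k+2})$ operations, by specializing the FFT of Clausen (1989). The method of Maslen (1998) lowers this to $O(n^{k+1})$, and Clausen and Hühne (2017) reached $O(n^k)$. Later work on related invariants also goes through Fourier transforms (Bellante et al., 2025).

To our knowledge $O(n^k)$ is the best known bound for the graphlet spectrum. No FFT can improve on it, because the transform has $n!/(n-k)!$ entries to fill. Merely counting graphlets, on the other hand, is polynomially cheaper (Nešetřil & Poljak, 1985; Curticapean et al., 2017).

In this paper we get below the size of the transform. The results hold for a fixed library, fixed $k\geq 3$, and every $\eta>0$.

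1. **The exact spectrum** takes $O(n^{\lceil 6k/7\rceil+\eta})$ operations. For $k=3,4,5,6$ the exponent can be taken to be $9/4$, $25/8$, $4$ and $5$, plus $\eta$ (Proposition 4).
2. **The Fourier matrices** indexed by partitions with at most $r$ boxes below the first row take $O(n^{r+\eta})$ operations when $4k/5\le r\le k$. This is their size, up to the factor $n^\eta$ (Proposition 5).
3. **A relative approximation of the spectrum**, with fixed accuracy and fixed failure probability, takes a constant number of signed counts of the individual graphlets, hence $O(n^{3k/4+1})$ operations (Proposition 6).
4. For simple unlabeled graphs, such an approximation for a graphlet together with the constant indicator is **equivalent to counting** that graphlet, up to constant factors and $O(n^2)$ extra operations (Proposition 7).

The first three results allow directed, weighted and labeled graphs, and both induced and non-induced graphlets.

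## 2. Spectra and counts

Throughout, $k\ge 3$ and the number $m$ of graphlets are fixed, $n\ge 2k$, and implied constants may depend on $k$, $m$ and $\eta$. An operation is an exact arithmetic operation, a comparison, a square root, or the drawing of a random sign.

Let $[n]=\{1,\dots,n\}$, and let $X_j$ be the set of $j$-tuples of distinct elements of $[n]$. A graphlet $g$ on the vertex set $[k]$ gives an **indicator** $\mu_g\colon X_k\to\{0,1\}$. In terms of the adjacency matrix $A$ of the input graph, $\mu_g(w)=1$ when $g_{a,b}\le A_{w_a,w_b}$ for all $a,b$. In the induced version the inequalities become equalities. Agreement of vertex and edge labels may also be required.

We call a function on $[n]^p$ **pairwise** if it is given by tables $u_a,u_{ab}$ in the form

$$F(w)=\prod_{a}u_a(w_a)\prod_{a<b}u_{ab}(w_a,w_b).$$

All the indicators above are pairwise, and their tables take $O(n^2)$ operations to fill. Functions on $X_k$ are extended by zero to $[n]^k$. For a pairwise function this amounts to setting the diagonals of the $u_{ab}$ to zero.

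### 2.1. The algebraic side

For $\sigma\in\mathbb S_n$ put $\sigma|_j=(\sigma(n),\dots,\sigma(n-j+1))$. The **lift** of $F\colon X_j\to\mathbb R$ is $f(\sigma)=F(\sigma|_j)$. Its **Fourier transform** consists of the matrices

$$\widehat f(\lambda)=\sum_{\sigma\in \mathbb S_n} f(\sigma)\rho_\lambda(\sigma),\qquad\lambda\vdash n,$$

where $\rho_\lambda$ is Young's orthogonal representation, of dimension $d_\lambda$. The **graphlet spectrum** of a library $F_1,\dots,F_m\colon X_k\to\mathbb R$, with lifts $f_1,\dots,f_m$, is the collection of matrices

$$\widehat q_{i,i'}(\lambda)=\widehat f_i(\lambda)^\top\widehat f_{i'}(\lambda).$$

The **depth** of $\lambda$ is $n-\lambda_1$. We use the following standard facts (Serre, 1977; James & Kerber, 1981).

1. The representation $\rho_\lambda$ is real and orthogonal. Its basis vectors $e_t$ are indexed by the standard tableaux $t$ of shape $\lambda$.

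2. Let $\Delta$ be the content (column minus row) of $i+1$ in $t$ minus the content of $i$. The transposition $(i,i+1)$ sends $e_t$ to $\Delta^{-1}e_t+\sqrt{1-\Delta^{-2}}\,e_{t'}$, where $t'$ is $t$ with $i$ and $i+1$ exchanged. The second term is absent if $|\Delta|=1$.

3. Let $T_\lambda^j$ be the set of tableaux of shape $\lambda$ with $1,\dots,n-j$ in the first row. It is non-empty exactly when $\lambda$ has depth at most $j$. For $t\in T^j_\lambda$, the vector $e_t$ is fixed by $\mathbb S_{n-j}$.

4. For the lift of a function on $X_k$, the columns of $\widehat f(\lambda)$ outside $T_\lambda^k$ vanish (Kondor et al., 2009, Proposition 2). A tableau in $T_\lambda^k$ is determined by the rows of its last $k$ entries, so $R=\sum_\lambda|T_\lambda^k|^2$ is bounded in terms of $k$.

5. By Schur orthogonality, $\sum_\sigma\rho_\lambda(\sigma)e_te_t^\top\rho_\lambda(\sigma)^\top=(n!/d_\lambda)I$.

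By fact 3, for $t\in T_\lambda^j$ and $v\in X_j$ we may define

$$\varphi_t(v)=\rho_\lambda(\sigma)e_t\qquad\text{for any }\sigma\text{ with }\sigma|_j=v .$$

With this notation, a non-zero column of the transform of $F\colon X_k\to\mathbb R$ is

$$\widehat f(\lambda)e_t=(n-k)!\sum_{w\in X_k}F(w)\,\varphi_t(w),\qquad t\in T^k_\lambda.\tag{1}$$

The factorials and dimensions that we need take $O(n)$ operations to compute.

### 2.2. The combinatorial side

Let $\omega(a,b,c)$ be the exponent of matrix multiplication with dimensions $n^a,n^b,n^c$. It is symmetric and non-decreasing in its arguments, and at least the sum of any two of them. Uznański (2026) and Amanov et al. (2026, Theorem 1.2), extending the bound $\omega(1,1,1)\le 9/4$ of OpenAI (2026), prove that for $a\ge b\ge c\ge0$

$$\omega(a,b,c)\le\begin{cases}a+b&\text{if }c(a+b)\le ab,\\[2pt] \dfrac{(ab+bc+ca)^2}{4abc}&\text{otherwise.}\end{cases}\tag{2}$$

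For $S\subseteq[k]$, the **marginal** of $F$ on $S$ is

$$F_S(x)=\sum_{w:\,w_S=x}F(w),$$

and its **order** is $|S|$. Marginals of pairwise functions can be computed by the method of Nešetřil and Poljak (1985), in the rectangular form of Eisenbrand and Grandoni (2004). Split the variables into groups $x,y,z$ of sizes $a,b,c$, and collect the factors as $F=U(x,y)V(x,z)W(z,y)$. Summing out $z$ gives the entrywise product of $U$ with the matrix product $VW$, at a cost of $O(n^{\omega(a,b,c)+\eta})$. We use two consequences.

**(A)** All marginals of order at most $r$ of a pairwise function of $k$ variables take $O(n^{\gamma(r)+\eta})$ operations, where

$$\gamma(r)=\omega(\lceil r/2\rceil,\lfloor r/2\rfloor,k-r).$$

Those of order below $r$ are obtained by summing those of order $r$. If $r\ge4k/5$, the integer $(k-r)r$ is at most $r^2/4$, hence at most $\lceil r/2\rceil\lfloor r/2\rfloor$. In that case (2) gives $\gamma(r)=r$.

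**(B)** The sum of all values of a pairwise function of $p$ variables takes $O(n^{\kappa(p)+\eta})$ operations, where

$$\kappa(p)=\omega(\lfloor p/3\rfloor,\lfloor (p+1)/3\rfloor,\lfloor (p+2)/3\rfloor).$$

Writing $p=3a+b$ with $0\le b\le2$ gives $\kappa(p)\le 9a/4+b\le 3p/4+1/2$.

## 3. Overlap counts

The spectrum is the Fourier transform of a correlation function, and this correlation is constant on double cosets of $\mathbb S_{n-k}$. Double cosets were used in a similar way for the skew spectrum (Kondor & Borgwardt, 2008). We put the observation in a form suited to counting algorithms.

A **matching** is a set $\pi\subseteq[k]\times[j]$ in which no two pairs share a first entry or a second entry. For $w\in X_k$ and $v\in X_j$, the set

$$M(w,v)=\{(a,b):w_a=v_b\}$$

is a matching. We write $w\sim_\pi v$ when $\pi\subseteq M(w,v)$.

**Definition 1** *For $F,G\colon X_k\to\mathbb R$ and a matching $\pi\subseteq[k]\times[k]$, the **overlap count** is*

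$$C_\pi(F,G)=\sum_{w\sim_\pi w'}F(w)G(w').$$

For indicators, this counts pairs of occurrences glued along $\pi$, as in the product of partially labeled graphs (Lovász, 2012). The two occurrences are allowed to meet elsewhere too. This freedom lets the sum factor: if $\pi$ matches $S$ with $S'$, then, with coordinates aligned by $\pi$,

$$C_\pi(F,G)=\sum_xF_S(x)\,G_{S'}(x).\tag{3}$$

**Proposition 1** *Let $j\le k$, $t\in T_\lambda^k$ and $u\in T_\lambda^j$. There are numbers $c_\pi$, indexed by the matchings $\pi\subseteq[k]\times[j]$ and computable in $O(1)$ operations, such that for all $w\in X_k$ and $v\in X_j$*

$$\langle\varphi_t(w),\varphi_u(v)\rangle=\sum_{\pi:\;w\sim_\pi v}c_\pi .$$

**Proof.** Applying a permutation $\sigma$ to the entries of both $w$ and $v$ multiplies both vectors by the orthogonal matrix $\rho_\lambda(\sigma)$. Any two pairs with the same matching are related by such a permutation. So the inner product is a function $\theta(M)$ of $M=M(w,v)$. Set

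$$c_\pi=\sum_{M\subseteq\pi}(-1)^{|\pi|-|M|}\theta(M).$$

Inclusion–exclusion gives $\sum_{\pi\subseteq M}c_\pi=\theta(M)$, which is the stated formula.

To evaluate $\theta(M)$, realize $M$ by tuples with entries among the last $2k$ elements of $[n]$. Then $w=\sigma|_k$ and $v=\sigma'|_j$ for permutations $\sigma,\sigma'$ that move only these elements. Each of them is a product of $O(1)$ adjacent transpositions of these elements.

By fact 2, each transposition at most doubles the number of non-zero coordinates of a vector. Every tableau that arises has $1,\dots,n-2k$ in its first row, so it is described by the positions of $2k$ entries. Hence $\varphi_t(w)$, $\varphi_u(v)$ and their inner product take $O(1)$ operations. ■

**Proposition 2** *For any $F_1,\dots,F_m\colon X_k\to\mathbb R$, the graphlet spectrum and the list of all overlap counts $C_\pi(F_i,F_{i'})$ can be computed from each other in $O(n)$ operations.*

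**Proof.** By fact 4, only $O(1)$ entries of the spectrum can be non-zero. For $t,u\in T_\lambda^k$, equation (1) and Proposition 1 with $j=k$ give

$$[\widehat q_{i,i'}(\lambda)]_{t,u}=\big((n-k)!\big)^2\sum_\pi c_\pi\,C_\pi(F_i,F_{i'}).$$

For the converse, note that $\widehat q_{i,i'}$ is the Fourier transform of $\alpha(\nu)=\sum_\sigma f_i(\sigma)f_{i'}(\sigma\nu)$. Fourier inversion gives

$$\alpha(\nu)=\frac1{n!}\sum_\lambda d_\lambda\sum_{t,u\in T_\lambda^k}[\widehat q_{i,i'}(\lambda)]_{t,u}\,[\rho_\lambda(\nu)]_{t,u}.$$

Given a matching $M$, choose $\nu$ moving only the last $2k$ elements, with $M(\mathrm{id}|_k,\nu|_k)=M$. The entries of $\rho_\lambda(\nu)$ in this formula are computed as in Proposition 1.

As $\sigma$ runs over $\mathbb S_n$, the pair $(\sigma|_k,(\sigma\nu)|_k)$ runs over all pairs with matching $M$, visiting each $(n-2k+|M|)!$ times. So $\alpha(\nu)$ determines the sum of $F_i(w)F_{i'}(w')$ over those pairs. Adding these sums over all $M\supseteq\pi$ gives $C_\pi(F_i,F_{i'})$. ■

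**Example 1** *Let $F$ be the non-induced indicator of the two-edge path $1-2-3$ in a simple graph, and let $\pi=\{(1,3),(2,1),(3,2)\}$. Then $C_\pi(F,F)$ is six times the number of triangles. Computing the exact spectrum of this path is therefore at least as hard as counting triangles, although the paths themselves can be counted in linear time.*

### 3.1. Generalizations

A graphlet with fewer than $k$ vertices defines a pairwise function on $X_k$ that ignores the last entries of the tuple, and this function has the same lift. Libraries of mixed sizes are thus covered by Propositions 4–6 below.

Proposition 2 does not require the $F_i$ to be pairwise, so it also applies to weighted hypergraphs. Kondor et al. (2009, Section 4.3) exploit sparse indicators without a running time guarantee. The next statement provides one.

**Proposition 3** *If $F_1,\dots,F_m\colon X_k\to\mathbb R$ are given as lists of their non-zero values, of total length $L$, then their exact spectrum can be computed in $O(L+n)$ operations.*

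**Proof.** For each $i$ and each ordered subset $S$ of $[k]$, radix sort the list of $F_i$ by $w_S$ and add up the values with equal keys. This gives $F_{i,S}$ as a sorted list of length at most $L$. Each sum (3) is then a merge of two sorted lists, and Proposition 2 finishes the computation. ■

## 4. Computational considerations

In a dense graph the lists of Proposition 3 can have length of order $n^k$. We now use the pairwise form of the indicators to avoid writing them down.

### 4.1. The exact spectrum

There are two ways to compute an overlap count. A small overlap is cheap because the marginals in (3) are small. A large overlap is cheap because the two glued graphlets have few vertices in total.

**Proposition 4** *Let $F_1,\dots,F_m$ be pairwise functions on $X_k$, and let $0\le r<k$. Their graphlet spectrum can be computed exactly and deterministically in $O(n^{e+\eta})$ operations, where*

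$$e=\max\{\gamma(r),\ \kappa(2k-r-1)\}.\tag{4}$$

*For a suitable $r$ we have $e\le\lceil6k/7\rceil$ when $k\ge7$, and $e\le 9/4,\ 25/8,\ 4,\ 5$ when $k=3,4,5,6$ respectively. In particular $e<k$ for every $k\ge3$.*

**Proof.** By Proposition 2 it suffices to compute each $C_\pi(F_i,F_{i'})$. Let $s=|\pi|$.

If $s\le r$, compute the marginals by (A) and evaluate (3). The latter takes $O(n^s)$ operations, and $s\le r\le\gamma(r)$.

If $s>r$, substitute $w'_b=w_a$ for every $(a,b)\in\pi$. The product $F_i(w)F_{i'}(w')$ becomes a pairwise function of $2k-s\le 2k-r-1$ variables. The overlap count is its sum over $[n]^{2k-s}$, because the zero diagonals already force $w$ and $w'$ each to have distinct entries. Now (B) applies, and (4) follows.

For $k\ge7$ take $r=\lceil6k/7\rceil$, so that $4k/5\le r<k$. Then $\gamma(r)=r$, and

$$\kappa(2k-r-1)\le\frac34\Big(\frac{8k}{7}-1\Big)+\frac12<\frac{6k}7 .$$

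For $3\le k\le6$ take $r=k-1$. By (2), the pair $(\gamma(k-1),\kappa(k))$ is at most $(9/4,9/4)$, $(25/8,25/8)$, $(4,4)$ and $(5,9/2)$ respectively. ■

The saving does not depend on the recent bound (2). Using only $\omega(1,1,1)<2.372$ and $\omega(1,0.321,1)=2$ (Vassilevska Williams et al., 2024), the choice $r=2\lceil0.442k\rceil$ in (4) gives $e<0.884k+2$ for all large $k$.

### 4.2. Fourier matrices of small depth

It is well known that Fourier matrices of small depth are determined by marginals of low order (Diaconis, 1988). We need an explicit version of this, both here and in Section 4.3.

Let $\lambda$ have depth $j\le k$, and fix any $u\in T_\lambda^j$. Each $v\in X_j$ equals $\sigma|_j$ for $(n-j)!$ permutations $\sigma$, so fact 5 becomes

$$\frac{d_\lambda}{|X_j|}\sum_{v\in X_j}\varphi_u(v)\varphi_u(v)^\top=I.\tag{5}$$

For $t\in T^k_\lambda$, equation (1) and Proposition 1 give the coefficients of the column $\widehat f(\lambda)e_t$ in this tight frame:

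$$H_t(v):=\langle\widehat f(\lambda)e_t,\varphi_u(v)\rangle=(n-k)!\sum_{\pi\subseteq[k]\times[j]}c_\pi\sum_{w:\;w\sim_\pi v}F(w).\tag{6}$$

Here $\pi$ runs over matchings, and each inner sum is a value of a marginal of order $|\pi|\le j$.

We also use the theorem of Clausen and Hühne (2017): for fixed $j$, the Fourier transform of a right $\mathbb S_{n-j}$-invariant function can be computed in $O(n^j)$ operations. As usual for FFTs, its multipliers, which depend only on $n$ and $j$, are regarded as precomputed. Only the next proposition relies on this theorem.

**Proposition 5** *Let $F$ be a pairwise function on $X_k$ and let $r\le k$. The non-zero columns of all $\widehat f(\lambda)$ of depth at most $r$ can be computed in $O(n^{\gamma(r)+\eta})$ operations. For $r\ge4k/5$ this is $O(n^{r+\eta})$, while these columns have $\Theta(n^r)$ entries.*

**Proof.** Compute the marginals of order at most $r$ by (A). For each $\lambda$ of depth $j\le r$ and each $t\in T_\lambda^k$, tabulate $H_t$ from (6) in $O(n^j)$ operations. If $h_t$ is the lift of $H_t$, then (5) gives

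$$\widehat f(\lambda)e_t=\frac{d_\lambda}{|X_j|}\sum_{v\in X_j}H_t(v)\varphi_u(v)=\frac{d_\lambda}{n!}\,\widehat h_t(\lambda)e_u .$$

Since $h_t$ is right $\mathbb S_{n-j}$-invariant, the right-hand side takes $O(n^j)$ operations.

There are $O(1)$ pairs $(\lambda,t)$ in all. By the hook length formula, $d_\lambda=\Theta(n^j)$ at depth $j$, which gives the number of entries. ■

### 4.3. Sketching the transform

Let $\Phi(\lambda)$ be the matrix whose columns are the vectors $\widehat f_i(\lambda)e_t$, for $i\in[m]$ and $t\in T_\lambda^k$. Then $Q(\lambda)=\Phi(\lambda)^\top\Phi(\lambda)$ contains all the non-zero entries of the spectrum at $\lambda$.

**Definition 2** *For $0<\varepsilon<1$, an **$\varepsilon$-approximate spectrum** is a family of symmetric matrices $\widetilde Q(\lambda)$ such that, for every $\lambda$ of depth at most $k$,*

$$(1-\varepsilon)Q(\lambda)\preceq\widetilde Q(\lambda)\preceq(1+\varepsilon)Q(\lambda)$$

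*in the positive semidefinite order. A **signed count** of $F$ is a sum*

$$\sum_{w\in X_k}F(w)\prod_{a=1}^k\zeta_a(w_a),\qquad \zeta_1,\dots,\zeta_k\colon[n]\to\{-1,1\}.$$

The error is relative for each $\lambda$ separately, however small $Q(\lambda)$ is compared with the other components. Estimating each overlap count to relative error would not give this guarantee, since the combinations in Proposition 2 can cancel. We instead sketch the columns of the transform, so that all cancellation takes place in exact arithmetic.

The sketch uses products of random signs. These extend the estimator of Alon et al. (1999) and were analyzed by Indyk and McGregor (2008) and Braverman et al. (2010). The passage from moment bounds to a guarantee on a whole subspace is also standard. What we add is that such signs, applied to the frame (5), produce linear functionals of the Fourier matrices that can be evaluated by signed counts.

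We will use Möbius inversion over the set partitions $P$ of $[j]$. For $v\in[n]^j$,

$$\mathbf 1[v\in X_j]=\sum_P\beta(P)\,\mathbf 1[v\text{ is constant on each block of }P],\tag{7}$$

where $\beta(P)=\prod_{B\in P}(-1)^{|B|-1}(|B|-1)!$.

**Proposition 6** *Let $F_1,\dots,F_m\colon X_k\to\mathbb R$ and $0<\varepsilon,\delta<1$. With probability at least $1-\delta$, an $\varepsilon$-approximate spectrum can be computed from $O(\varepsilon^{-2}\delta^{-1})$ signed counts of the individual $F_i$, with $O(n)$ further operations per count. If the $F_i$ are pairwise, the total cost is*

$$O(\varepsilon^{-2}\delta^{-1}n^{\kappa(k)+\eta}),\qquad\text{where }\kappa(k)\le 3k/4+1/2.$$

**Proof.** Fix $\lambda$ of depth $j\le k$ and $u\in T^j_\lambda$. Draw independent, uniformly random functions $\xi_1,\dots,\xi_j\colon[n]\to\{-1,1\}$, and put

$$z=\sqrt{\frac{d_\lambda}{|X_j|}}\ \sum_{v\in X_j}\Big(\prod_{b=1}^j\xi_b(v_b)\Big)\varphi_u(v).$$

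The algorithm never forms this vector. It only needs the row $z^\top\Phi(\lambda)$.

*Evaluation.* By (6), each entry of this row is a known linear combination of the sums

$$\sum_{w\in X_k}F_i(w)\sum_{v\in X_j:\;w\sim_\pi v}\ \prod_{b}\xi_b(v_b).$$

Apply (7) to the inner sum, and write $\xi_B=\prod_{b\in B}\xi_b$. The term of a partition $P$ factors over its blocks $B$, and there are three cases.

- A block with two or more indices matched by $\pi$ contributes $0$, because the entries of $w$ are distinct.
- A block with exactly one matched index, matched to $a$, contributes $\xi_B(w_a)$.
- A block with no matched index contributes $\sum_{x\in[n]}\xi_B(x)$, which does not depend on $w$.

So each of the $O(1)$ pairs $(\pi,P)$ contributes a scalar, computable in $O(n)$ operations, times a signed count of $F_i$.

*Moments.* For $h\colon[n]^j\to\mathbb R$ let $Z(h)=\sum_vh(v)\prod_b\xi_b(v_b)$. The products of signs are orthonormal, so $\mathbb E\,Z(h)Z(h')=\langle h,h'\rangle$. We claim that

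$$\mathbb E\,Z(h)^4\le3^j\|h\|^4 .$$

This is clear for $j=0$. For $j>0$ write $Z(h)=\sum_x\xi_j(x)Z(h_x)$, where $h_x$ is $h$ with its last argument fixed to $x$. Averaging over $\xi_j$, and then using the Cauchy–Schwarz inequality and induction, we get

$$\mathbb E\,Z(h)^4\le3\,\mathbb E\Big(\sum_xZ(h_x)^2\Big)^2\le3\Big(\sum_x\sqrt{\mathbb E\,Z(h_x)^4}\Big)^2\le3^j\|h\|^4 .$$

For $y\in\mathbb R^{d_\lambda}$ we have $\langle z,y\rangle=Z(h_y)$, where $h_y(v)=\sqrt{d_\lambda/|X_j|}\,\langle y,\varphi_u(v)\rangle$ on $X_j$ and $h_y=0$ elsewhere. By (5), the map $y\mapsto h_y$ is an isometry. Hence

$$\mathbb E\,zz^\top=I,\qquad\mathbb E\langle z,y\rangle^4\le3^k\|y\|^4.\tag{8}$$

*Accuracy.* Take $N=\lceil3^km^2R\,\varepsilon^{-2}\delta^{-1}\rceil$ independent copies $z_1,\dots,z_N$ of $z$, and output

$$\widetilde Q(\lambda)=\frac1N\sum_{l=1}^N\big(z_l^\top\Phi(\lambda)\big)^\top\big(z_l^\top\Phi(\lambda)\big).$$

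Let the columns of $Y$ be an orthonormal basis of the column space of $\Phi(\lambda)$. Their number is $D\le m|T_\lambda^k|$. Put $p_l=Y^\top z_l$. By (8) and Cauchy–Schwarz, $\mathbb E\,p_lp_l^\top=I$ and $\mathbb E\|p_l\|^4\le3^kD^2$. Independence then gives

$$\mathbb E\,\Big\|\frac1N\sum_lp_lp_l^\top-I\Big\|_{\mathrm{Frob}}^2\le\frac{3^kD^2}{N}.$$

By Markov's inequality and a union bound over $\lambda$, all these Frobenius norms are at most $\varepsilon$, except with probability $3^km^2R/(N\varepsilon^2)\le\delta$.

In that event, the eigenvalues of $\frac1N\sum_lp_lp_l^\top$ lie in $[1-\varepsilon,1+\varepsilon]$. Write $\Phi(\lambda)=YV$. Then $Q(\lambda)=V^\top V$ and $\widetilde Q(\lambda)=V^\top\big(\frac1N\sum_lp_lp_l^\top\big)V$, which gives the inequalities of Definition 2.

Finally, a pairwise function multiplied by signs is still pairwise, so (B) bounds the cost of each signed count. ■

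This guarantee carries over to kernels. If $Q$ and $Q'$ are the spectra of two graphs, the linear kernel on their entries is $\sum_\lambda\operatorname{tr}\big(Q(\lambda)Q'(\lambda)\big)$. The trace of a product of positive semidefinite matrices is monotone in each factor. So $\varepsilon$-approximate spectra change the kernel value by a factor between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$.

### 4.4. Equivalence with counting

We now show that Proposition 6 gives the right exponent for each graphlet. Let $\mathbf 1$ denote the constant function on $X_k$, which is the non-induced indicator of the edgeless graphlet. The removal of signs in the proof below is an application of the complexity monotonicity argument of Curticapean et al. (2017), which we include for completeness.

**Proposition 7** *Let $g$ be a simple, undirected, unlabeled graphlet on $k$ vertices, with either indicator, and let the inputs be simple undirected graphs. Fix $0<\varepsilon<1$ and $c\ge2$. For randomized algorithms that succeed with probability at least $2/3$, the following are equivalent:*

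1. *the count $\#g=\sum_{w\in X_k}\mu_g(w)$ can be computed exactly in $O(n^c)$ operations;*
2. *an $\varepsilon$-approximate spectrum of the library $(\mu_g,\mathbf 1)$ can be computed in $O(n^c)$ operations.*

**Proof.** Assume 2. At the trivial representation $\lambda=(n)$, the matrix $Q$ is a positive multiple of $yy^\top$, where $y=(\#g,\,|X_k|)^\top$. Definition 2 forces $\widetilde Q$ to be a positive multiple of $yy^\top$ as well. Hence $\#g=|X_k|\,\widetilde Q_{12}/\widetilde Q_{22}$.

Now assume 1. Signed counts of $\mathbf 1$ take $O(n)$ operations by (7). By Proposition 6, it suffices to obtain a signed count of $\mu_g$ from $O(1)$ values of $\#g$ on graphs with $O(n)$ vertices, using $O(n^2)$ further operations. Majority votes make the total error of these $O(1)$ calls as small as we wish.

*Extracting homomorphism counts.* Suppose that

$$\#g(\mathcal G)=\sum_H\alpha_H\hom(H,\mathcal G)$$

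is a finite sum over non-isomorphic simple graphs $H$. For the categorical product we have $\hom(H,\mathcal G\times Z)=\hom(H,\mathcal G)\hom(H,Z)$. The functions $\hom(H,\cdot)$ on simple graphs are linearly independent (Lovász, 2012). So for a suitable finite set of fixed graphs $Z$, the values $\#g(\mathcal G\times Z)$ give an invertible linear system for the numbers $\alpha_H\hom(H,\mathcal G)$. We can therefore compute $\hom(H,\cdot)$ whenever $\alpha_H\neq0$.

*The non-induced case.* By (7),

$$\#g(\mathcal G)=\sum_P\beta(P)\hom(g/P,\mathcal G),$$

where $P$ runs over the partitions of $[k]$ into independent sets of $g$. The sign of $\beta(P)$ depends only on the number of blocks, so isomorphic quotients never cancel. Thus $\hom(H,\cdot)$ is available for every quotient $H=g/P$.

Apply (7) to a signed count in the same way, and then split according to the sign at each vertex of $H$. This expresses the signed count as a fixed linear combination of numbers of homomorphisms $H\to\mathcal G$ that send each vertex $a$ into a prescribed set $L_a$.

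To find such a number, form the subgraph $\mathcal G'$ of $H\times\mathcal G$ induced by $\{(a,x):x\in L_a\}$. It has one class of vertices for each $a$. Inclusion–exclusion over the classes counts the homomorphisms $H\to\mathcal G'$ whose image meets every class. Composed with the projection to $H$, such a map is a bijective endomorphism of $H$, hence an automorphism. So their number is $|\mathrm{Aut}(H)|$ times the number we want.

*The induced case.* Inclusion–exclusion over the non-edges of $g$ writes $\#g$ as an alternating sum of the non-induced counts of the supergraphs of $g$ on $[k]$. The complete graph $K_k$ occurs once in this sum, and it is not a quotient of any other term. So $\alpha_{K_k}=\pm1$, and we can count $k$-cliques.

A signed count of $\mu_g$ is a combination, with coefficients $\pm1$, of $2^k$ counts of occurrences restricted by conditions $w_a\in L_a$. Each of these is the number of $k$-cliques in a $k$-partite graph on $\{(a,x):x\in L_a\}$. In that graph, $(a,x)$ and $(b,x')$ with $a\ne b$ are joined when $x\neq x'$ and $A_{x,x'}=g_{a,b}$. ■

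Any algorithm for counting a graphlet therefore gives an algorithm for its approximate spectrum. For example, Curticapean et al. (2017, Corollary 1.2) count the non-induced copies of a simple graph with $\ell$ edges in time $\ell^{O(\ell)}n^{0.174\ell+o(\ell)}$. For non-induced paths, cycles and trees on $k$ vertices, the approximate spectrum then has exponent at most $0.174k+o(k)$.

## 5. Comparison of bounds

Table 1 lists the exponents obtained from (2) and (4). For $k=8$ and $k=12$ we took $r=6$ and $r=10$ in (4).

*Table 1. Upper bounds on the exponent of $n$ for the graphlet spectrum of an arbitrary fixed library. The last two rows hold up to an arbitrarily small $\eta$. The last row is randomized, with fixed $\varepsilon$ and $\delta$.*

| $k$ | 3 | 4 | 5 | 6 | 8 | 12 | general |
|---|---|---|---|---|---|---|---|
| Kondor et al. (2009) | 5 | 6 | 7 | 8 | 10 | 14 | $k+2$ |
| Maslen (1998) | 4 | 5 | 6 | 7 | 9 | 13 | $k+1$ |
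| Clausen & Hühne (2017) | 3 | 4 | 5 | 6 | 8 | 12 | $k$ |
| Exact (Proposition 4) | 2.25 | 3.125 | 4 | 5 | 6.75 | 10 | $\lceil6k/7\rceil$ |
| Approximate (Proposition 6) | 2.25 | 3.125 | 4 | 4.5 | 6.125 | 9 | $3k/4+1/2$ |

For $k=3,4,5$ the exact spectrum is obtained within the bound (B) for counting $k$-cliques. The entry of the spectrum at the trivial representation already determines that count.

These are asymptotic bounds, and we report no experiments. The implied constants grow quickly with $k$, and the algorithms behind (2) are not known to be practical. Proposition 3 and the reductions in Propositions 6 and 7 do not use fast matrix multiplication.

## 6. Discussion

We have shown that the graphlet spectrum can be computed in polynomially fewer operations than it takes to write down the Fourier transform that defines it. The exact spectrum is equivalent to counting pairs of glued graphlets. A relative approximation needs only signed counts of single graphlets, and for simple unlabeled graphs it is equivalent to counting them.

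Two limits should be kept in mind. We do not speed up the full transform, whose size is of order $n^k$. We also do not determine the exponent of the exact spectrum: for large $k$ there is a gap between the exponent $6k/7$ of Proposition 4 and the exponent $3k/4$ in (B). By Proposition 2, closing this gap is a counting problem. In our algorithm the most expensive case is two graphlets that share about six sevenths of their vertices.

## References

Alon, N., Matias, Y., & Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58, 137–147.

Amanov, A., van den Berg, M., & Zuiddam, J. (2026). Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.

Bellante, A., Plávala, M., & Luongo, A. (2025). The generalized skew spectrum of graphs. arXiv:2505.23609.

Braverman, V., Chung, K.-M., Liu, Z., Mitzenmacher, M., & Ostrovsky, R. (2010). AMS without 4-wise independence on product domains. *Proc. STACS*. arXiv:0806.4790.

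Clausen, M. (1989). Fast generalized Fourier transforms. *Theor. Comput. Sci.*, 67, 55–63.

Clausen, M., & Hühne, P. (2017). Linear time Fourier transforms of $S_{n-k}$-invariant functions on the symmetric group $S_n$. *Proc. ISSAC*.

Curticapean, R., Dell, H., & Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *Proc. STOC*. arXiv:1705.01595.

Diaconis, P. (1988). *Group representations in probability and statistics*. Institute of Mathematical Statistics.

Eisenbrand, F., & Grandoni, F. (2004). On the complexity of fixed parameter clique and dominating set. *Theor. Comput. Sci.*, 326, 57–67.

Indyk, P., & McGregor, A. (2008). Declaring independence via the sketching of sketches. *Proc. SODA* (pp. 737–745).

James, G., & Kerber, A. (1981). *The representation theory of the symmetric group*. Addison-Wesley.

Kondor, R., & Borgwardt, K. (2008). The skew spectrum of graphs. *Proc. ICML* (pp. 496–503).

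Kondor, R., Shervashidze, N., & Borgwardt, K. M. (2009). The graphlet spectrum. *Proc. ICML*.

Lovász, L. (2012). *Large networks and graph limits*. American Mathematical Society.

Maslen, D. K. (1998). The efficient computation of Fourier transforms on the symmetric group. *Math. Comp.*, 67, 1121–1147.

Nešetřil, J., & Poljak, S. (1985). On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.*, 26, 415–419.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Serre, J.-P. (1977). *Linear representations of finite groups*. Springer.

Uznański, P. (2026). Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

Vassilevska Williams, V., Xu, Y., Xu, Z., & Zhou, R. (2024). New bounds for matrix multiplication: from alpha to omega. *Proc. SODA*. arXiv:2307.07970.
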